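# The Logic of Isabelle's Special Constants

Claude

*Autonomous unpublished manuscript*

**Abstract**

An early version of Isabelle represented eigenvariables by special constants. Paulson asked whether their axiom scheme entails classical logic or the Axiom of Choice. It entails neither. But it can change the object-logic, and this paper asks how. The object-logics considered are the intermediate propositional logics.

With the dual constants, which witness existential statements, every such logic $L$ becomes exactly the logic of the finite trees that validate $L$. Special constants never prove more than this, and they prove all of it if some finite comb refutes $L$. Apart from the case of intuitionistic logic itself, no weaker condition on the trees of $L$ will do. If $L$ is not intuitionistic logic and is valid on every finite comb, then special constants leave unchanged continuum many logics that have the same finite trees as $L$.

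**Key words:** Isabelle, logical frameworks, eigenvariables, Henkin constants, intermediate logics, finite trees

# 1 History and overview

A quantifier rule requires some variable to be new. A theorem prover must enforce this condition while unification fills in the unknowns of a proof. Paulson [17] describes two ways of doing so in Isabelle's meta-logic $\mathcal M$, an intuitionistic higher-order logic. One is lifting, which Isabelle adopted. The other reconstructs the method of Isabelle-86. It postulates for each formula a *special constant* and an axiom

$$\phi[\mathbf y\{x.\phi\}/x]\Rightarrow\bigwedge x.\phi \tag{1}$$

The free variables of the constant may be instantiated but never bound. Paulson leaves open whether this scheme entails classical logic or the Axiom of Choice [17, Section 7.3].

His paper suggests a further question. It calls a meta-logic *faithful* for an object-logic if the two prove the same object-level entailments. For which object-logics are special constants faithful? When they are not, what logic do they implement?

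They are plainly not faithful for intuitionistic first-order logic, where they prove $\exists y.(F(y)\supset\forall x.F(x))$. Propositional logics look safe. They have no quantifier rules, and Baaz and Zach [1] have shown that witness terms for individuals are conservative over every intermediate propositional logic. But a generic prover treats object-formulae as data, and (1) applies to their type too.

Here is an example. Let $c$ be the special constant for the formula $[\![(p\supset A)\mathbin{\&}(\neg p\supset B)]\!]$ and the variable $p$. Specializing $p$ to truth and to falsity gives

$$[\![(c\supset A)\mathbin{\&}(\neg c\supset B)]\!]\Rightarrow[\![A\mathbin{\&}B]\!]$$

If $\neg c$ holds then $B$ implies $A$. If $\neg\neg c$ holds then $A$ implies $B$. A user who declares the weak excluded middle can therefore prove $(A\supset B)\vee(B\supset A)$, which does not follow from it.

The general pattern involves finite trees. For an intermediate logic $L$, let $L^t$ be the logic of the finite trees that validate $L$. Let $L^s$ be the logic implemented using special constants. Let $L^e$ be the logic implemented using the dual *$\epsilon$-constants*, which obey Paulson's scheme for Hilbert's operator under the same ban on binding:

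$$\bigwedge x\,.\,\bigl(\phi\Rightarrow\phi[\mathbf e\{x.\phi\}/x]\bigr) \tag{2}$$

A *comb* is a finite binary tree in which every branching point has a leaf among its two children. The main results are these.

- For every $L$ we have $L^e=L^t$ and $L\subseteq L^s\subseteq L^t$.
- If some comb refutes $L$ then $L^s=L^t$. This covers every logic of finite depth or finite width, and the logics of Kreisel–Putnam, Scott and Medvedev.
- Count the logics that have the same finite trees as $L$ and for which special constants are faithful. There is exactly one if $L$ is intuitionistic logic or some comb refutes $L$. Otherwise there are continuum many.

The logic $L^t$ is always finitely axiomatizable and decidable. So $\epsilon$-constants collapse the continuum of intermediate logics to a countable family, and special constants do the same to the logics refuted by a comb.

The paper is arranged as follows.

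Section 2 defines the meta-logics and recalls some facts about frames.

Section 3 builds models on trees. These give the upper bounds and answer Paulson's question.

Section 4 axiomatizes $L^t$.

Section 5 determines $L^e$.

Section 6 determines $L^s$ when a comb refutes $L$, with examples.

Section 7 treats the remaining case and proves the dichotomy.

Section 8 discusses related work.

# 2 The meta-logics

## 2.1 Syntax and rules

The terms of $\mathcal M$ are those of the simply typed $\lambda$-calculus. The basic types used here are *prop* and *form*. The logical constants are $\Rightarrow$, $\bigwedge_\sigma$ and $\equiv_\sigma$. The first two have the usual natural deduction rules. Equality is a congruence satisfying $\alpha$-conversion, $\beta$-conversion and extensionality, and it coincides with logical equivalence at type *prop* [17, Section 2.4].

The extension $\mathcal M_{\rm IPL}$ represents intuitionistic propositional logic (IPL). It has constants $\bot,\&,\vee,\supset$ over *form*, a constant $[\![-]\!]:\mathit{form}\to\mathit{prop}$, and an axiom for each natural deduction rule [17, Figure 2]. Write $\neg A$ for $A\supset\bot$.

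A *logic* will mean a consistent set of propositional formulae that includes IPL and is closed under substitution and modus ponens. Given a logic $L$, obtain $\mathcal M_L$ by adding the axiom $\bigwedge p_1\ldots p_n.[\![A]\!]$ for every $A\in L$, where the $p_i$ are the variables of $A$.

Now extend the syntax. If $\lambda x.\phi$ is a term of type $\sigma\to\mathit{prop}$ then $\mathbf y\{x.\phi\}$ is a term of type $\sigma$. It *mentions* the free variables of $\lambda x.\phi$. These count as its free variables, and substitution acts on them. The abstraction $\lambda z.a$ may be formed only if no special constant in $a$ mentions $z$. The rules of $\mathcal M$ apply whenever their formulae are well formed. Instantiation of variables that are not free in the assumptions is a further rule.

Adding scheme (1) at every type gives $\mathcal M^s_L$. Treating $\mathbf e\{x.\phi\}$ and scheme (2) in the same way gives $\mathcal M^e_L$.

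**Remark.** Isabelle-86 shortens the name of a constant to a list of variables, subject to the requirement that one name never serve two instances of (1). I keep the formula in the name.

**Definition 1** Let $L^s$ be the set of propositional formulae $A$ such that $\mathcal M^s_L$ proves $[\![A]\!]$. Define $L^e$ likewise from $\mathcal M^e_L$. An *$L$-tree* is a finite tree that validates $L$ as a Kripke frame, and $L^t$ is the set of formulae valid on every $L$-tree.

All three sets include $L$. The rules for $\supset$ reduce entailments to theorems, so $\mathcal M^s_L$ is faithful for $L$ just when $L^s=L$. The logics $L$ and $L^t$ have the same finite trees.

## 2.2 The algebra of terms

Order the terms of type *form* by putting $a\le b$ if $\mathcal M^s_L$ proves $[\![a\supset b]\!]$. Identifying equivalent terms gives a Heyting algebra $H^s$. By instantiation, the formulae valid in $H^s$ are exactly those of $L^s$. Define $H^e$ similarly.

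A *polynomial* is a propositional formula with coefficients from the algebra. *In $H^s$ every polynomial $f(p_1,\ldots,p_m)$ has a least value.* To see this, take the $p_i$ fresh and define in turn

$$c_i=\mathbf y\{p_i\,.\,\textstyle\bigwedge p_{i+1}\ldots p_m.[\![f(c_1,\ldots,c_{i-1},p_i,\ldots,p_m)]\!]\}$$

Then $m$ instances of (1) prove that $[\![f(c_1,\ldots,c_m)]\!]$ implies $\bigwedge p_1\ldots p_m.[\![f(p_1,\ldots,p_m)]\!]$.

By (2), *in $H^e$ every polynomial in one variable has a greatest value.*

## 2.3 Frames

The following material is standard [5, 9]. A *frame* is a partially ordered set $X$ together with a Heyting subalgebra of its upsets, called the *admissible* sets. Valuations take admissible values. Implication of upsets is written $a\to b$. The *cone* of $x$ is ${\uparrow}x$. A map $g$ is a *p-morphism* if $g({\uparrow}x)={\uparrow}g(x)$ for all $x$.

Call a point a *peak* if it is maximal in the complement of some admissible set. In every frame used here, a point outside an admissible set lies below a maximal point of the complement.

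Every Heyting algebra is the algebra of clopen upsets of an *Esakia space*. This is a compact ordered space in which $x\not\le y$ implies that some clopen upset contains $x$ and omits $y$, and in which ${\downarrow}U$ is clopen whenever $U$ is. Such a space has these properties.

- If $Z$ is closed then so are ${\uparrow}Z$ and ${\downarrow}Z$, and every point of $Z$ lies below a maximal point of $Z$. A maximal point of a clopen set $U$ is a peak, being maximal in ${\downarrow}U$.
- Disjoint closed downsets extend to disjoint clopen downsets. A closed upset that misses a closed downset extends to a clopen upset that misses it.
- A closed upset is an Esakia space, whose admissible sets are the traces of those of the whole space.
- If a closed upset has a continuous p-morphism onto a finite poset, that poset validates every formula valid in the space.

We also need Jankov's formula $J(S)$ for a finite rooted poset $S$ [5, Chapter 9]. A frame refutes $J(S)$ just when $S$ is an *admissible image* of one of its cones. This means that the cone has a p-morphism onto $S$ under which the inverse image of each upset is the trace of an admissible set.

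Finally, IPL is the logic of all finite trees.

# 3 Models on trees

## 3.1 Coloured trees

A *tree* is a rooted poset in which the predecessors of each point form a chain. Thus incomparable points have disjoint cones. A *leaf* is a maximal point. Finite trees suffice for the upper bounds, but Section 7 needs some infinite ones.

**Definition 2** Take a tree $X$ and finitely many disjoint infinite sets of leaves, called *colours*. Call an upset admissible if, for each colour, it contains finitely many or all but finitely many of the leaves of that colour. Say that $X$ is a *coloured tree* if

- it has no infinite ascending chain,
- each antichain contains only finitely many points that are not leaves, and
- every cone is admissible.

Connectives behave classically at leaves, so the admissible sets form a Heyting algebra $H$. The set $X\setminus{\downarrow}y$ is always admissible, since it omits at most one leaf. Hence every point is a peak. A finite tree is a coloured tree with no colours.

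## 3.2 The domains

Fix a coloured tree. For each type $\sigma$ we define a set $D_\sigma$, with an equivalence relation $\approx_w$ for each point $w$.

For both basic types the set is $H$, and $a\approx_w b$ means $a\cap{\uparrow}w=b\cap{\uparrow}w$. The set $D_{\sigma\to\tau}$ consists of the functions from $D_\sigma$ to $D_\tau$ that preserve every $\approx_w$. Two functions are related by $\approx_w$ if their values always are.

Thus each $D_\sigma$ is the set of all maps $D_{\sigma_1}\times\cdots\times D_{\sigma_k}\to H$ that preserve every $\approx_w$, for certain types $\sigma_i$ and some $k\ge0$. If $w\le v$ then $\approx_w$ implies $\approx_v$.

Elements can be *patched*. Given disjoint admissible sets $U_1,\ldots,U_m$ and elements $d_1,\ldots,d_m$ of $D_\sigma$, put

$$d(\vec a)=\bigcup_i\,\bigl(U_i\cap d_i(\vec a)\bigr)$$

Then $d\in D_\sigma$, and $d\approx_w d_i$ for all $w\in U_i$.

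Write $[d,e]$ for the set of leaves $\ell$ such that $d\approx_\ell e$.

**Lemma 1** *Each $D_\sigma$ has a finite subset $E_\sigma$ such that, for every $d\in D_\sigma$, the sets $[d,e]$ with $e\in E_\sigma$ are admissible, are disjoint, and cover the leaves.*

*Proof*: By induction on $\sigma$. For a basic type take $\{\emptyset,X\}$. Otherwise let $E_\sigma$ consist of the maps

$$e_R(\vec a)=\bigcup_{\vec e\in R}\ \bigcap_{i}\ [a_i,e_i]\qquad\text{for }R\subseteq E_{\sigma_1}\times\cdots\times E_{\sigma_k}$$

These take admissible values and preserve every $\approx_w$. For a leaf $\ell$, we have $d\approx_\ell e_R$ just when $R=\{\vec e:\ell\in d(\vec e)\}$. So exactly one $R$ works for each leaf. The set $[d,e_R]$ is a Boolean combination, within the leaves, of the finitely many admissible sets $d(\vec e)$. It is therefore admissible. □

**Lemma 2** *Every $f\in D_{\sigma\to\mathit{prop}}$ has a least value. If the tree is finite then $f$ also has a greatest value.*

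*Proof*: Let $N$ be the complement of $\bigcap_a f(a)$. Its maximal points form an antichain.

Only finitely many of these points are not leaves. For each such $w$ choose $a_w$ with $w\notin f(a_w)$, and assign $a_w$ to the admissible set ${\uparrow}w$.

By Lemma 1, each leaf in $N$ lies outside $f(e)$ for some $e\in E_\sigma$. Order $E_\sigma$, and assign each $e$ to the set of leaves for which it is the first such element. These sets are admissible too.

All the chosen sets are disjoint. Patching gives $d$ such that $f(d)$ contains no maximal point of $N$. Since $f(d)$ is an upset, it misses $N$, and so is the least value.

In a finite tree, choose for each minimal point $w$ of $\bigcup_a f(a)$ an element $a_w$ with $w\in f(a_w)$. Patching along the cones of these points gives the greatest value. □

## 3.3 Soundness

**Theorem 1** *A coloured tree that validates $L$ also validates $L^s$. A finite tree that validates $L$ validates every propositional formula provable in $\mathcal M_L$ using both kinds of constant. In particular $L^s\subseteq L^t$ and $L^e\subseteq L^t$.*

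*Proof*: Interpret $[\![-]\!]$ as the identity, and interpret $\Rightarrow$ and the connectives by the operations of $H$. Interpret $\bigwedge_\sigma(f)$ as $\bigcap_a f(a)$, which is admissible by Lemma 2.

Interpret $a\equiv b$ as $\{w:a\approx_w b\}$. At a basic type this is $(a\to b)\cap(b\to a)$. At a function type it is the intersection of the values of $x\mapsto(a(x)\equiv b(x))$, so it is admissible by induction and Lemma 2. All these operations preserve every $\approx_w$.

For each $f\in D_{\sigma\to\mathit{prop}}$ choose an argument $y(f)$ at which $f$ is least. Under an assignment, let $\mathbf y\{x.\phi\}$ denote $y(f)$, where $f$ is the value of $\lambda x.\phi$. Application and abstraction have their ordinary meanings.

The function $y$ need not preserve $\approx_w$, and here the ban on binding is essential. Induction on terms shows that the value of a term lies in its domain, and preserves every $\approx_w$ as a function of any variable that the term's special constants do not mention. So every legal abstraction denotes an element of its domain. Another induction shows that substituting a term for a variable has the same effect as assigning its value to that variable.

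Call a sequent true if, under every assignment, the intersection of its assumptions is included in its conclusion. The rules for $\Rightarrow$ and $\bigwedge$ preserve truth because these constants denote implication and intersection. The equality rules hold because each $\approx_w$ is an equivalence relation, is preserved by application, is defined pointwise on functions, and expresses logical equivalence at type *prop*. The substitution property justifies conversion and instantiation.

The axioms of $\mathcal M_L$ hold because $H$ validates $L$. Scheme (1) holds by the choice of $y$. In a finite tree, greatest values interpret the $\epsilon$-constants in the same way. □

Define $\exists x.\phi$ in $\mathcal M$ as $\bigwedge\theta.(\bigwedge x.\phi\Rightarrow\theta)\Rightarrow\theta$. The Axiom of Choice is the scheme

$$(\textstyle\bigwedge x.\exists z.R(x,z))\Rightarrow\exists h.\bigwedge x.R(x,h(x))$$

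**Theorem 2** *Even together, schemes (1) and (2) entail neither classical logic nor the Axiom of Choice. Adding them to $\mathcal M_{\rm IPL}$ leaves it faithful for* IPL.

*Proof*: Faithfulness follows from Theorem 1, since $\mathrm{IPL}^t=\mathrm{IPL}$. For the rest take the chain $0<1$, where $\exists$ denotes union. Double negation fails at *prop* as well as at *form*.

Let $R(f,p)$ be $f(p)\Rightarrow\bigwedge q.f(q)$, where $f:\mathit{prop}\to\mathit{prop}$. The premise of Choice holds by Lemma 2. Suppose that $h$ witnesses the conclusion at $0$. Put $f_0(p)=p\to\{1\}$ and $f_1(p)=\neg p\to\{1\}$. Both have least value $\{1\}$, attained only at $X$ and only at $\emptyset$ respectively. So $h(f_0)=X$ and $h(f_1)=\emptyset$. But $f_0\approx_1f_1$, so $h$ fails to preserve $\approx_1$. □

# 4 The logic of a class of trees

Write $\langle S_1,\ldots,S_k\rangle$ for the finite tree whose root has the immediate subtrees $S_1,\ldots,S_k$, in any order. The one-point tree, with $k=0$, is $\bullet$.

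Say that $S=\langle S_1,\ldots,S_k\rangle$ is a *minor* of $T=\langle T_1,\ldots,T_l\rangle$ if either $S$ is a minor of some $T_j$, or the $S_i$ are minors of $T_{j_i}$ for distinct indices $j_i$. This is homeomorphic embedding, a partial order on isomorphism types. Kruskal's theorem [14] states that it has no infinite antichain.

*A finite tree has a p-morphism onto each of its minors.* Use the maps given by induction on the relevant subtrees, send root to root, and send all other points to one leaf. So a minor of an $L$-tree is an $L$-tree.

A formula can detect a minor. Put $\mu(\bullet)=\bot$. For $S=\langle S_1,\ldots,S_k\rangle$ with $k\ge1$, give the formulae $\mu(S_i)$ disjoint variables and take new variables $r,q_1,\ldots,q_k$. Let $\mu(S)$ be $\Gamma\supset r$, where $\Gamma$ is the conjunction of

$$r\supset q_i\vee q_j\quad(i<j)\qquad\text{and}\qquad\bigl(r\supset q_i\vee\mu(S_i)\bigr)\supset r\quad(i\le k)$$

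A point *displays* $S$ if some valuation makes $\mu(S)$ false there. Every point displays $\bullet$, and the points that display $S$ form a downset.

**Lemma 3** *Let $k\ge1$. A point $x$ displays $\langle S_1,\ldots,S_k\rangle$ just when there are a peak $u\ge x$, points $y_i>u$ and admissible sets $q_i$ such that $y_i$ displays $S_i$, $y_i\notin q_i$, and every point strictly above $u$ lies outside at most one of the $q_i$.*

*Proof*: Given a refutation at $x$, take a maximal point $u\ge x$ at which the formula fails. Then $\Gamma$ holds at $u$, while $r$ fails at $u$ and holds strictly above it. Hence $r\supset q_i\vee\mu(S_i)$ fails at $u$, which gives $y_i$. The first group of conjuncts gives the last condition.

Conversely, assign to $r$ an admissible set in whose complement $u$ is maximal. Use the given $q_i$, and valuations that refute each $\mu(S_i)$ at $y_i$. Then $\Gamma$ holds at $u$ and $r$ does not. □

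The conditions imply that no two of the $y_i$ have a common lower bound strictly above $u$. In a coloured tree that is all they require, since we may take $q_i=X\setminus{\downarrow}y_i$. Induction using Lemma 3 now gives two facts.

- The root of a finite tree $T$ displays exactly the minors of $T$.
- In any of our frames, a point that displays $T$ displays every minor of $T$. (Pass to one $y_j$, or keep $u$ and discard the unwanted $y_j$ and $q_j$.)

**Lemma 4** *If a formula $A$ fails at a point $x$ of an Esakia space, then $x$ displays a finite tree that refutes $A$.*

*Proof*: The *profile* of a point is the set of subformulae of $A$ true there. We show that each point $x$ displays a finite tree carrying a Kripke model whose root has the profile of $x$. The induction is on the number of subformulae false at $x$.

The points with the profile of $x$ form a clopen set. Take a maximal one $u\ge x$, which is a peak. Points strictly above $u$ have strictly larger profiles. Let $t_1,\ldots,t_k$ be the minimal profiles among these, and choose $y_i>u$ with profile $t_i$. By induction $y_i$ displays a suitable tree $S_i$.

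Let $q_i$ be the value of the disjunction of the subformulae not in $t_i$. A point strictly above $u$ and outside $q_i$ has profile exactly $t_i$, by minimality. So it lies outside no other $q_j$. By Lemma 3, $x$ displays $S=\langle S_1,\ldots,S_k\rangle$; this is trivial if $k=0$.

Give the root of $S$ the variables of $A$ that are true at $u$. A subformula $B\supset F$ holds at $u$ just when it belongs to every $t_i$, and $B$ fails at $u$ or $F$ holds there. The same condition governs the root of $S$. By induction on subformulae, the two points have the same profile. □

**Theorem 3** *For every logic $L$, the logic $L^t$ is axiomatized over* IPL *by the formulae $\mu(S)$, where $S$ is minimal among the finite trees that refute $L$. There are finitely many such trees, and $L^t$ is decidable.*

*Proof*: No $L$-tree has such an $S$ as a minor, so the axioms belong to $L^t$.

If $A$ does not follow from them, then $A$ fails at some point $x$ of an Esakia space that validates them. By Lemma 4, $x$ displays a tree $T$ that refutes $A$. If $T$ were not an $L$-tree, it would have one of the minimal trees $S$ as a minor, and $x$ would display $S$. So $T$ is an $L$-tree and $A\notin L^t$.

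The minimal trees form an antichain, which is finite by Kruskal's theorem. A finitely axiomatized logic with the finite model property is decidable. □

# 5 Existential constants

A point may display a tree although the space has no p-morphism onto that tree. The trouble is that different branches may be impossible to separate. The next definition excludes this.

**Definition 3** A closed upset $Y$ of an Esakia space *splits* if the following holds for every closed upset $Y'\subseteq Y$. Whenever $Z_0$ and $Z_1$ are disjoint closed downsets of $Y'$, there is a partition of $Y'$ into relatively clopen upsets $V_0\supseteq Z_0$ and $V_1\supseteq Z_1$.

By repetition, the same then holds for any finite number of disjoint closed downsets.

Also $Y$ is a *forest*: incomparable points $x$ and $y$ have no common upper bound. To see this, separate $\{x\}$ from $\{y\}$ in ${\uparrow}x\cup{\uparrow}y$.

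**Lemma 5** *Suppose that $Y$ splits and $u\in Y$. If ${\uparrow}u$ has a continuous p-morphism $g$ onto a finite tree $S$, then so has $Y$.*

*Proof*: Since ${\uparrow}u$ is closed and $Y$ is a Stone space, $g$ extends to a continuous map $Y\to S$. We work within $Y$.

The set $G$ of points $z$ with $g({\uparrow}z)={\uparrow}g(z)$ is a Boolean combination of the clopen sets $g^{-1}(s)$ and ${\downarrow}g^{-1}(s)$. So $U=Y\setminus{\downarrow}(Y\setminus G)$ is a clopen upset containing $u$, on which $g$ is a p-morphism.

Let $R$ be the clopen set of points of $U$ sent to the root. It contains $u$. Put

$$Y'=Y\setminus{\downarrow}R\qquad Z_0=Y'\setminus U\qquad Z_1=Y'\cap{\uparrow}R$$

The sets $Z_0$ and $Z_1$ are closed and disjoint, and $Z_0$ is a downset of $Y'$. So is $Z_1$. For if $z\in Y'$ shares an upper bound with a point of $R$, then it is comparable with that point and cannot be below it.

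Split $Y'$ into $V_0\supseteq Z_0$ and $V_1\supseteq Z_1$. Then $V_1\subseteq U$. Define $g'$ to be the root on ${\downarrow}R$, to be $g$ on $V_1$, and to be a fixed leaf on $V_0$.

This map is continuous and is a p-morphism on $Y'$. It agrees with $g$ on ${\uparrow}R$, because ${\uparrow}R\cap Y'\subseteq V_1$ and ${\uparrow}R\cap{\downarrow}R=R$. So it maps the cone of each point of ${\downarrow}R$ onto $S$, as required. □

**Lemma 6** *If $Y$ splits and some point of $Y$ displays $S$, then $Y$ has a continuous p-morphism onto $S$.*

*Proof*: By induction on $S$, the case $\bullet$ being trivial. Take $u$ and $y_1,\ldots,y_k$ from Lemma 3. Since $u$ is a peak, $Y'={\uparrow}u\setminus\{u\}$ is clopen in ${\uparrow}u$. The sets $Y'\cap{\downarrow}y_i$ are disjoint closed downsets of $Y'$. Split $Y'$ into relatively clopen upsets $Y_i\ni y_i$.

By induction each $Y_i$ maps onto $S_i$. Sending $u$ to the root gives a continuous p-morphism of ${\uparrow}u$ onto $S$. Now apply Lemma 5. □

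It follows that *an Esakia space that splits and validates $L$ also validates $L^t$*. Every tree that it displays is an $L$-tree by Lemma 6, so it validates the axioms of Theorem 3.

**Theorem 4** *$L^e=L^t$ for every logic $L$. Thus $\epsilon$-constants are faithful for $L$ just when $L$ is the logic of a class of finite trees.*

*Proof*: By Theorem 1, it suffices to show that the Esakia space of $H^e$ splits.

Let $Z_0$ and $Z_1$ be disjoint closed downsets of a closed upset $Y'$. Enlarge them to disjoint clopen downsets of $Y'$ and take complements. This gives admissible sets $a$ and $b$ that cover $Y'$, where $a$ misses $Z_0$ and $b$ misses $Z_1$.

The polynomial $(p\cap a)\cup(\neg p\cap b)$ takes the values $a$ and $b$, and never exceeds $a\cup b$. It has a greatest value, so for some $c$

$$(c\cap a)\cup(\neg c\cap b)=a\cup b \tag{3}$$

Hence $V_1=Y'\cap c$ and $V_0=Y'\cap\neg c$ partition $Y'$, with $V_1\subseteq a$ and $V_0\subseteq b$. Therefore $Z_0\subseteq V_0$ and $Z_1\subseteq V_1$. □

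The proof uses only equation (3). So the result can be stated without a meta-logic, as a single rule with an eigenvariable.

**Corollary** *A logic $L$ is the logic of a class of finite trees just when it is closed under the rule*

$$\frac{\bigl(A\vee B\supset(p\mathbin{\&}A)\vee(\neg p\mathbin{\&}B)\bigr)\supset F}{F}\qquad(p\text{ not in }A,B,F)$$

*Proof*: On a finite tree, Lemma 2 provides a value of $p$ that makes the antecedent true everywhere. So the logics of finite trees are closed under the rule.

Conversely, suppose $L$ is closed under it. For each pair $A,B$ introduce a new variable $p$ and assume the antecedent. Repeat for the enlarged language, through $\omega$ stages. A deduction of an original formula $F$ uses finitely many assumptions. The deduction theorem and the rule remove them one at a time, latest stage first, so $F\in L$.

Thus the Lindenbaum algebra of the assumptions validates exactly $L$. It contains a solution of (3) for all $a$ and $b$, so its Esakia space splits. Hence $L^t\subseteq L$. □

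# 6 Special constants when a comb is excluded

Throughout this section $X$ is the Esakia space of $H^s$. Least values give less than greatest values do. At first they separate only peaks.

## 6.1 Peaks and ranks

**Lemma 7** *Incomparable peaks of $X$ have no common upper bound.*

*Proof*: Let $u$ and $v$ be incomparable, and maximal outside the admissible sets $a$ and $b$ respectively. By enlarging these sets we may assume $v\in a$ and $u\in b$.

The polynomial $f(p)=(p\to a)\cap(\neg p\to b)$ takes the values $a$ and $b$. Its least value $f(c)$ therefore contains neither $u$ nor $v$. Since $u\in b$, we have $u\notin c\to a$. The only point of ${\uparrow}u$ outside $a$ is $u$ itself, so $u\in c$. Similarly $v\in\neg c$. These two upsets are disjoint. □

The combs are $C_0=\bullet$ and $C_{n+1}=\langle C_n,\bullet\rangle$. Each is a minor of the next. The *rank* of a point is the supremum of the $n$ such that it displays $C_n$.

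The points of rank less than $n$ form the intersection of all values of $\mu(C_n)$. This intersection is the least value of a polynomial. So *the points of each finite rank form a clopen set*, and rank never increases as we go up.

**Lemma 8** *If $x\le z$ have the same finite rank, then $z$ is comparable with every point above $x$.*

*Proof*: Let the rank be $n$, and suppose $y\ge x$ is incomparable with $z$. Choose admissible sets $a$ and $b$ with $z\in a\setminus b$ and $y\in b\setminus a$. Let $P$ be the set of points of $a\setminus b$ that have rank $n$, and let $Q=b\setminus a$. Both sets are clopen, and no point of $P$ is comparable with a point of $Q$.

Take $u\ge x$ maximal in ${\downarrow}P\cap{\downarrow}Q$. It lies strictly below a point of $P$ and a point of $Q$. Lemma 3, with the complements of ${\downarrow}P$ and ${\downarrow}Q$, shows that $x$ displays $C_{n+1}$. This contradicts the rank of $x$. □

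**Lemma 9** *A closed upset $Y$ of $X$ splits if the ranks of its points have a finite bound.*

*Proof*: First, $Y$ is a forest. Suppose that incomparable points $x,y\in Y$ lie below $z$. Choose admissible sets with $x\in a\setminus b$ and $y\in b\setminus a$. Let $x'\ge x$ be maximal among the points of $a\setminus b$ that have the rank of $x$. This is a peak, comparable with $z$ by Lemma 8. Since $z\in b$, we must have $x'\le z$. Likewise some peak in $b\setminus a$ lies below $z$. This contradicts Lemma 7.

In a forest, the upward closures of disjoint downsets are again disjoint downsets.

We now show, by induction on $k$, that disjoint closed downsets $Z_0,Z_1$ can be separated in any closed upset $Y$ whose ranks are all less than $k$. If $k=0$ then $Y$ is empty. Otherwise we work within $Y$. Replacing each $Z_i$ by ${\uparrow}Z_i$, we may assume that both are also upsets.

Let $K$ be the clopen downset of points of rank $k-1$. Choose a clopen upset $U$ that includes $Z_1$ and misses $Z_0$. Put

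$$P_1={\downarrow}(K\cap U)\qquad\qquad P_0=K\setminus P_1$$

These clopen sets partition $K$, and $P_1$ is a downset. So is $P_0$. For suppose that $x\le z\in K$ and $x\le v\in K\cap U$. Then $z$ is comparable with $v$ by Lemma 8, and in either case $z\in P_1$.

The set $Z_1$ misses $P_0$ because $Z_1\subseteq U$. The set $Z_0$ misses $P_1$ because it is an upset that misses $U$. Hence the sets $Z_i'={\uparrow}(Z_i\cup P_i)$ are disjoint closed downsets, and $Z'_i\cap K=P_i$.

By induction, partition $Y\setminus K$ into clopen upsets $V'_i\supseteq Z'_i\setminus K$. The sets $V_i=V_i'\cup P_i$ are clopen and partition $Y$. Each includes $Z'_i$, so it includes $Z_i$ and is an upset. □

**Theorem 5** *If some comb refutes $L$ then $L^s=L^t$. In that case $L^s$ is finitely axiomatizable and decidable, and special constants are faithful for $L$ just when $L$ is the logic of a class of finite trees.*

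*Proof*: Let $C_n$ refute $L$. Suppose that some point of $X$ has rank at least $n$, and take a maximal such point $x$. By Lemma 3, a point that displays $C_{n+1}$ lies strictly below one that displays $C_n$. So $x$ has rank exactly $n$.

Its cone splits by Lemma 9, and maps onto $C_n$ by Lemma 6. This is impossible, since $X$ validates $L$.

Thus all ranks are less than $n$. So $X$ splits and validates $L^t$, which means that $L^t\subseteq L^s$. Theorems 1 and 3 give the rest. □

## 6.2 Examples

The comb $C_n$ has depth $n+1$ and has $n+1$ leaves. So Theorem 5 covers all logics of finite depth or finite width. In each case it remains only to find the trees. Here are some other examples. A *broom* is a finite tree in which all children of a branching point are leaves.

| $L$ | $L^s$ is the logic of |
|---|---|
| $\neg p\vee\neg\neg p$ | finite chains |
| Kreisel–Putnam: $(\neg p\supset q\vee r)\supset(\neg p\supset q)\vee(\neg p\supset r)$ | finite trees with at most two leaves |
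| Scott: $((\neg\neg p\supset p)\supset p\vee\neg p)\supset\neg p\vee\neg\neg p$ | brooms |
| Medvedev's logic | brooms with at most two leaves |

The first axiom fails on $C_1$. The second fails on $C_2$ and on $\langle\bullet,\bullet,\bullet\rangle$. The third fails on $\langle\langle\bullet\rangle,\bullet\rangle$, a minor of $C_2$. The listed trees are those without these minors, and they validate the axioms.

Medvedev's logic contains the second and third axioms [5]. Its frames are the non-empty subsets of $\{1,\ldots,n\}$ under reverse inclusion. Send each set containing $1$ to its size, and all other sets to one extra leaf. The images and their minors are the brooms with at most two leaves.

# 7 Special constants when every comb is allowed

Now suppose that $L\ne\mathrm{IPL}$ and that every comb is an $L$-tree. An infinite comb has room to hide a branching point. If several combs share leaves in the limit, no admissible partition can separate them, and special constants do not provide one.

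## 7.1 The construction

For a tree $T$, put $C_0(T)=T$ and $C_{j+1}(T)=\langle C_j(T),\bullet\rangle$. Call a finite tree $T$ *safe* if every $C_j(T)$ is an $L$-tree. The tree $\bullet$ is safe.

A p-morphism from $T$ onto a tree $S$ extends to one from $C_j(T)$ onto $C_j(S)$. So if $T$ is safe, then so are its minors, its cones, and all trees that are p-morphic images of it. So too are $\langle T,\bullet\rangle$ and its minor $\langle T\rangle$.

Since $L\ne\mathrm{IPL}$, some tree is unsafe. Fix a smallest one, $T=\langle T_1,\ldots,T_k\rangle$, and fix $j$ such that $C_j(T)$ refutes $L$. The trees $T_i$ are safe. Put $T_i=\bullet$ for $i>k$. In what follows $m$ and $n$ exceed the number of points of $T$, so they are at least $3$ and exceed $k$.

Let the *branch* $W_i$ be the union of $C_0(T_i)\subseteq C_1(T_i)\subseteq\cdots$. This is a comb that descends forever and has $T_i$ at its top. Any two of its points have a common lower bound in it.

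Place a new point $o$ below the disjoint branches $W_1,\ldots,W_n$. Then apply $C_j$ to the result, obtaining a tree $X_n$.

Use $n$ colours. Give each leaf of $W_i$ a colour other than $i$, using every such colour infinitely often in $W_i$. The $j$ leaves outside ${\uparrow}o$ have no colour.

This is a coloured tree. It has no infinite ascending chain, and finitely many chains cover the points that are not leaves. Each cone is finite or contains every coloured leaf.

By Lemma 3, the point $o$ displays $T$, so *the root of $X_n$ displays $C_j(T)$*. Yet that tree is not an admissible image.

**Lemma 10** *If a finite tree $S$ is an admissible image of a cone of $X_n$, then $S$ is safe.*

*Proof*: Let $g$ be the p-morphism. A finite cone of $X_n$ is a single leaf or a cone of some $C_l(T_i)$. It is safe, and so is its image.

Consider the cone of $o$. If a point of some branch is sent to the root, then $S$ is the image of a finite cone. Otherwise each branch is sent into a single immediate subtree of $S$, since its points have common lower bounds in the branch.

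By admissibility, $g$ is constant on all but finitely many leaves of each colour. Any two branches share infinitely many leaves' worth of some colour, because $n\ge3$: both contain infinitely many leaves of any colour different from their two indices. So all branches go into the same subtree $S'$, and $S=\langle S'\rangle$. The tree $S'$ is the image of a finite cone. Hence $S$ is safe.

For the points below $o$, use induction downwards. Such a point has two children, one of them a leaf. Let $S'$ be the image of the other child's cone. Then $S$ is $S'$, $\langle S'\rangle$ or $\langle S',\bullet\rangle$, and each of these is safe. □

## 7.2 Telling the trees apart

Let $Q$ be $\neg p_1\vee\cdots\vee\neg p_m$, and let $Q_i$ be the same disjunction without $\neg p_i$. Let $\gamma_m$ be $\Delta\supset Q$, where $\Delta$ is the conjunction of

$$\neg\neg(p_1\vee\cdots\vee p_m)\qquad\text{and}\qquad(\neg p_i\supset Q_i)\supset Q\quad(i\le m)$$

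**Lemma 11** *$X_n$ refutes $\gamma_m$ just when $m=n$.*

*Proof*: If $m=n$, let $p_i$ hold at the leaves of colour $i$. Then $Q$ fails at $o$, but holds strictly above $o$, since $\neg p_i$ holds throughout $W_i$. The formula $\neg p_i\supset Q_i$ fails at all sufficiently low points of $W_i$, and hence at $o$. Every leaf above $o$ has a colour. So $\Delta$ holds at $o$, and $\gamma_n$ fails there.

Conversely, let $u$ be a maximal point at which $\gamma_m$ fails under some valuation. Then $\Delta$ holds at $u$, while $Q$ fails at $u$ and holds strictly above it. For each $i$ there is a point $y_i>u$ at which $\neg p_i$ holds and $Q_i$ fails.

If $u<z\le y_i$ then $z$ satisfies some disjunct of $Q$, which can only be $\neg p_i$. So no two of the $y_i$ have a common lower bound strictly above $u$.

Every point other than $o$ has fewer than $m$ children, and everything strictly above it lies in their cones. Hence $u=o$, and the $y_i$ lie in distinct branches $W_{b(i)}$. Every point of $W_{b(i)}$ shares a lower bound with $y_i$ in that branch, and so satisfies $\neg p_i$.

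Take any colour $c$. All but finitely many leaves of that colour agree on $p_1,\ldots,p_m$. By $\Delta$, they satisfy some $p_i$. Then $W_{b(i)}$ has only finitely many leaves of colour $c$, which means that $b(i)=c$. So $b$ is a bijection and $m=n$. □

**Theorem 6** *Let $L$ be any logic. Consider the logics that have the same finite trees as $L$ and for which special constants are faithful. If $L=\mathrm{IPL}$ or some comb refutes $L$, then $L^t$ is the only one. Otherwise there are $2^{\aleph_0}$ of them.*

*Proof*: The logic $L^t$ is always one of them, by Theorem 1. Only IPL is valid on all finite trees. If a comb refutes $L$, then it refutes every logic with the same trees, and Theorem 5 gives uniqueness.

In the remaining case use the construction above. For any set $I$ of integers exceeding the size of $T$, let $L_I$ consist of the formulae valid on every $L$-tree and on $X_n$ for every $n\in I$. By Theorem 1 these frames all validate $(L_I)^s$. So $(L_I)^s=L_I$.

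Every $L$-tree is an $L_I$-tree. If a finite tree $S$ refutes $L$, then $J(S)$ is valid on every $L$-tree. By Lemma 10 it is valid on every $X_n$ too. So $J(S)\in L_I$, and $S$ refutes $L_I$. Thus $L_I$ has the same finite trees as $L$.

Finally, consider $\mu(C_j(T))\vee\gamma_m$, with disjoint variables in the two disjuncts. The first disjunct is valid on every $L$-tree. The second is valid on $X_n$ for $n\ne m$. Both can be made false at the root of $X_m$. So the formula belongs to $L_I$ just when $m\notin I$, and the logics $L_I$ are distinct. □

**Remark.** If $I$ is not empty then $(L_I)^s\ne(L_I)^e$. Classically, schemes (1) and (2) are contrapositives of one another. Over an intuitionistic meta-logic they have different effects even on propositional logics. One leaves continuum many logics unchanged, and the other only countably many.

# 8 Related work

Diaconescu [7] showed that Choice implies the excluded middle in a topos. The argument against Choice in Theorem 2 uses his idea of two predicates that may turn out to be equal. Bell [2] and DeVidi [6] derived intermediate principles from witness terms, given suitable assumptions about distinct individuals. The example in Section 1 is a relative of their arguments, with truth and falsity as the individuals. Bell [3] also studied closed $\epsilon$-terms in the type theories of toposes.

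Kirst and Zeng [13, Fact 2.2] observe that the existence of either kind of witness, for all inhabited types, is equivalent to the excluded middle. Their argument forms a subtype. Theorem 2 shows that the implication fails for simple types, even with function and propositional extensionality. Molnár and Tóth [15] refute the excluded middle in a typed first-order $\epsilon$-calculus, which has no quantification over formulae. The models of Section 3 are Heyting-valued sets in the sense of Fourman and Scott [10], and patching is the usual gluing of sections.

The closest conservativity results are two positive ones. Baaz and Zach [1] prove that $\epsilon$-terms and $\tau$-terms for individuals add no propositional theorems to any intermediate logic. Kuznetsov's theorem [12, 16] says the same of a connective that gives the least value of the one polynomial $p\vee(p\supset A)$. Theorems 4 and 5 show that conservativity is lost once all polynomials have witnesses, and they identify what is added.

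The logics of trees were studied by Drugush [8]. I make no claim of priority for Theorem 3. Its formulae are modelled on the bounded branching axioms of Gabbay and de Jongh [11], and Lemma 4 is a selective filtration of a familiar kind. The rule in Section 5 has the shape of the density rule of Takeuti and Titani [18]. Theorem 6 has the form of Blok's dichotomy for degrees of incompleteness in modal logic [4], though it counts different objects and has a different proof.

The results do not determine $L^s$ for every individual logic. If $L$ is valid on all combs and differs from $L^t$, they give only the bounds $L\subseteq L^s\subseteq L^t$, and Theorem 6 shows that the trees of $L$ cannot settle the matter. I do not know whether $L^s$ is decidable for every finitely axiomatized $L$.

Paulson preferred lifting because it gives parameters a clear status. There is also a logical reason. Special constants can alter an object-logic that has no quantifiers at all.
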